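# Necessary and sufficient conditions on the error distribution for consistent Bayesian variable selection in linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posch, Arbeiter and Pilz proved that their hierarchical model for variable selection is consistent when the errors are Gaussian, the number of predictors is fixed, and the ridge term of their $g$-prior is dropped for large samples. We determine all error distributions for which this posterior is consistent. With the ridge term kept, the exact condition is $x\,P(|e_1|>x)\to0$. With the ridge term dropped and at least two active predictors, it is $x\sqrt{\log x}\,P(|e_1|>x)\to0$. Neither condition requires symmetry or a finite mean. We then allow the number of predictors to grow almost exponentially, the true model to grow, and its coefficients to shrink. For arbitrary exchangeable errors we obtain necessary and sufficient conditions that match up to a constant. For independent errors they again yield an exact tail condition, and they show that a finite variance suffices for recovery at the signal strength known from the Gaussian theory.

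## 1. Introduction

Data sets with many candidate predictors often contain gross outliers, yet most Bayesian methods for choosing among the predictors use a Gaussian likelihood. It is therefore useful to know exactly how heavy the tails of the errors may be before such a method fails.

We study this question in the linear model

$$\mathbf y=\mathbf X_{\mathcal A}\boldsymbol\beta+\boldsymbol\varepsilon. \tag{1}$$

The design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)\in\mathbb R^{n\times p}$ has centered columns with $\|\mathbf x_j\|^2=n-1$. The set $\mathcal A$ indexes the $k\ge1$ active predictors, and all entries of $\boldsymbol\beta=(\beta_j)_{j\in\mathcal A}$ are nonzero.

Posch et al. (2019) combine a weighted prior on index sets with the ridge-modified $g$-prior of Gupta and Ibrahim (2007) and Baragatti and Pommeret (2012), and with the hyperprior of Zellner and Siow (1980). Their Theorem 1 states that the posterior probability of $\mathcal A$ tends to one. Like the results of Fernández et al. (2001) and Liang et al. (2008), it concerns fixed $p$ and Gaussian errors. It also sets the ridge parameter to zero for large $n$.

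Consistency for growing $p$ has been established for related priors and penalties by Shang and Clayton (2011), Narisetty and He (2014), Yang et al. (2016), Rossell (2018) and Rognon-Vael et al. (2025). These works assume Gaussian or sub-Gaussian errors. The last one also gives nearly matching necessary conditions on the penalty and the signal.

Less is known for heavier tails. Maruyama and Strawderman (2010) treat spherically symmetric errors with finite variance. The closest Bayesian result is that of Mukhopadhyay (2015). It covers a rescaled Zellner–Siow prior, errors with four moments, nested candidate models and $p=O(n^\omega)$ with $\omega<1$. For information criteria and general designs, Kim et al. (2012) relate the admissible number of predictors to the error tails. Infinite variances are allowed by Knight (1989), for order selection in autoregressions, and by Belloni et al. (2014), who bound the prediction error of the square-root lasso under symmetric errors. The idea that dividing by the residual norm neutralizes heavy tails is central in the latter paper, and we use it too. A different route is to put a prior on the error density (Chae et al., 2016).

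We leave the posterior unchanged and characterize the error laws under which it is consistent. We know of no earlier characterization of this kind for a $g$-prior, even for fixed $p$. Theorem 1 gives it under the design assumption of Posch et al. and contains their theorem as the Gaussian case. It also shows that dropping the ridge term makes the class of admissible error laws strictly smaller. Theorem 2 and Corollary 1 treat growing dimension, including $p\gg n$, with no moment or symmetry assumption.

Section 2 states the results and Section 3 gives examples. All proofs are in the appendices.

## 2. Methodology

This section recalls the hierarchical model and then states the consistency results, first for fixed and then for growing dimension.

### 2.1. The hierarchical model and its two versions

A candidate model is a nonempty set $\mathcal B\subseteq\{1,\dots,p\}$. With fixed $a,b>0$, the hierarchy of Posch et al. (2019) is

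$$\begin{aligned}
\mathbf y\mid\mathcal B,\boldsymbol\theta,\sigma^2&\sim\mathcal N(\mathbf X_{\mathcal B}\boldsymbol\theta,\sigma^2\mathbf I),\\
\boldsymbol\theta\mid\mathcal B,g,\sigma^2&\sim\mathcal N\big(\mathbf 0,(g^{-1}\sigma^{-2}\mathbf G_{\mathcal B}+\lambda_{\mathcal B}\mathbf I)^{-1}\big),\qquad \mathbf G_{\mathcal B}=\mathbf X_{\mathcal B}^T\mathbf X_{\mathcal B},\\
g&\sim\mathrm{IG}(1/2,n/2),\qquad\sigma^2\sim\mathrm{IG}(a,b),\\
p(\mathcal B)&\propto\frac{\tilde p(|\mathcal B|)}{|\mathcal B|}\sum_{j\in\mathcal B}p_j .
\end{aligned}\tag{2}$$

Here $p_1,\dots,p_p\ge0$ weight the predictors and $\tilde p\ge 0$ weights the model sizes. We distinguish two versions.

* **Version R** keeps the ridge term: $\lambda_{\mathcal B}=\max(1/|\mathcal B|,1/300)$ for all $n$.
* **Version Z** has $\lambda_{\mathcal B}=0$ for all large $n$. This is the Zellner–Siow prior, and it is the version covered by Posch et al.

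The posterior is always computed from (2), whereas the data follow (1). We call it *consistent* if $p(\mathcal A\mid\mathbf y,\mathbf X)\to1$ in probability.

By *independent errors* we mean that $e_1,e_2,\dots$ are i.i.d. with an arbitrary fixed law and that either $\varepsilon_i=e_i$ or $\varepsilon_i=e_i-\bar e$. The second form arises when the response is centered to remove an intercept. We write
$$T(x)=P(|e_1|>x),$$
and $\mathbf H_{\mathcal B}$ denotes the orthogonal projection onto the column space of $\mathbf X_{\mathcal B}$.

### 2.2. Model consistency for a fixed number of predictors

Let $p\ge2$, $\mathcal A$, $\boldsymbol\beta$ and the model prior be fixed, and let $\mathbf X$ have full column rank. The only further assumption on the design is

$$\liminf_{n\to\infty}\frac1n\|(\mathbf I-\mathbf H_{\mathcal B})\mathbf X_{\mathcal A}\boldsymbol\beta\|^2>0\qquad\text{for all }\mathcal B\not\supseteq\mathcal A. \tag{3}$$

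This is condition (16) of Posch et al., due to Fernández et al. (2001), with the limit relaxed to a lower limit. It makes no difference whether $\mathcal B=\emptyset$ is included.

**Theorem 1.** *Suppose that (3) holds, that the errors are independent, and that every candidate model has positive prior probability.*

*(i) Version R is consistent if and only if*
$$x\,T(x)\to0\qquad(x\to\infty). \tag{4}$$

*(ii) If $k\ge2$, version Z is consistent if and only if*
$$x\sqrt{\log x}\;T(x)\to0\qquad(x\to\infty). \tag{5}$$
*If $k=1$, version Z is consistent if and only if (4) holds.*

*For the sufficiency statements, the prior only needs to satisfy $p(\mathcal A)>0$.*

The case $k=1$ is special because the empty model is not a candidate.

### 2.3. Model consistency for a growing number of predictors

Now $p$, $\mathcal A$, $\boldsymbol\beta$, the model prior and the law of $\boldsymbol\varepsilon$ may all depend on $n$. We assume only that $\boldsymbol\varepsilon$ is *exchangeable*, which covers both forms of independent errors. The design may be random if it is independent of $\boldsymbol\varepsilon$. Conditions on it are then required with probability tending to one. The weights $p_j$ may depend on the data.

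Let $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j|$ and $\mathbf z_j=(\mathbf I-\mathbf H_{\mathcal A\setminus\{j\}})\mathbf x_j$, and define

$$V=2b+\|\boldsymbol\varepsilon\|^2,\qquad U=\frac{n^2\beta_{\min}^2}{V},\qquad \xi=\max_{1\le j\le p}\frac{(\mathbf z_j^T\boldsymbol\varepsilon)^2}{V}. \tag{6}$$

Thus $U$ is the realized signal-to-noise ratio of the weakest predictor, and $\xi$ measures the largest spurious correlation. Let $\eta=\eta_n\ge0$ be the rate of decay of $\tilde p$ in (C2) below. The total penalty per predictor turns out to be of the order

$$L=\begin{cases}\eta+\log(1+\beta_{\min}^{-2})&\text{in version R},\\ \eta+\log n&\text{in version Z}.\end{cases} \tag{7}$$

Fix constants $\kappa\ge1$ and $\phi\in(0,1)$, and put $c_0=\phi/40$. We use the following conditions, in which $K=K_n$ bounds the model size.

* **(C1)** $2\le k\le K\le p$, and $\mathbf G_{\mathcal B}\succeq\phi n\mathbf I$ whenever $|\mathcal B|\le2K$.
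* **(C2)** $\tilde p(m)=0$ for $m>K$, and $e^{-\kappa L}\le\tilde p(m+1)/\tilde p(m)\le\kappa e^{-\eta}$ for $1\le m<K$. Moreover, $W:=\max_jp_j/\min_{j\in\mathcal A}p_j=O_P(1)$.
* **(C3)** $\|\boldsymbol\beta\|\le\kappa$ in version R, and $\|\boldsymbol\beta\|\le n^\kappa$ in version Z.
* **(C4)** $L\to\infty$, $\;k(L+\log n)=o(n)$, $\;K(\xi+\log p)=o_P(n)$, and $P(\xi+\log p\le c_0L)\to1$.

Although $\xi$ involves the errors, it can be bounded through the design alone. Call a centered vector $\mathbf v\in\mathbb R^n$ *$\nu$-sub-Gaussian* if $n^{-1}\sum_ie^{tv_i}\le e^{\nu^2t^2/2}$ for all real $t$. By Hoeffding's lemma this holds if $\max_i|v_i|\le\nu$.

**Proposition 1.** *The following hold for every sequence of exchangeable error vectors and every fixed $\nu$.*

*(i) For any design, $\xi=O_P(p)$.*

*(ii) If all $\mathbf z_j$ are $\nu$-sub-Gaussian, then $\xi\le4\nu^2\log p+O_P(1)$.*

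*(iii) If all $\mathbf x_j$ are $\nu$-sub-Gaussian, then $\xi\le8\nu^2\log p+O_P(k)$.*

*(iv) Let $\mathbf X$ arise by centering and standardizing a matrix with i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, where $\Sigma_{jj}=1$ and $\boldsymbol\Sigma\succeq2\phi\mathbf I$. If $K\log p=o(n)$, then the eigenvalue bound in (C1) holds with probability tending to one, and $\xi\le3\log p+O_P(1)$.*

**Theorem 2.** *Suppose that the errors are exchangeable and that (C1)–(C4) hold. There is a constant $C_0$, depending only on $a,b,\kappa,\phi$, such that in either version:*

*(i) if $P(U\ge C_0L)\to1$, then the posterior is consistent;*

*(ii) if the posterior is consistent, then $P(U\ge c_0L)\to1$.*

For independent errors the gap between $c_0$ and $C_0$ disappears when the signal is polynomially stronger than Gaussian errors would require. Recall that $u_n>0$ is regularly varying with index $\rho$ if $u_{\lfloor tn\rfloor}/u_n\to t^\rho$ for all $t>0$.

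**Corollary 1.** *Suppose that the errors are independent and that (C1)–(C4) hold. Put $u_n=n\beta_{\min}/\sqrt L$.*

*(i) Let $u_n$ be within constant factors of a regularly varying sequence with index $\rho>1/2$. Then the posterior is consistent if and only if*
$$n\,T(u_n)\to0. \tag{8}$$

*(ii) Let $e_1$ have finite positive variance. Put $v=\operatorname{Var}e_1$ for centered errors and $v=Ee_1^2$ otherwise. The posterior is consistent if $n\beta_{\min}^2\ge2C_0vL$ for all large $n$, and only if $n\beta_{\min}^2\ge c_0vL/2$ for all large $n$.*

The last result concerns two of the assumptions. In version Z a bound on spurious correlations, as in (C4), cannot be avoided. In version R the bound on the model size can be removed, so that models with more than $n$ predictors compete.

**Proposition 2.** *(i) In version Z, assume exchangeable errors, (C1)–(C3), $K>k$ and $k\log n=o(n)$. If the posterior is consistent, then $\max_{j\notin\mathcal A}(\mathbf z_j^T\boldsymbol\varepsilon)^2/V\le CL$ with probability tending to one, for some constant $C$.*

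*(ii) In version R, Theorem 2 remains true if the requirement $\tilde p(m)=0$ for $m>K$ is replaced by $\tilde p(m+1)\le\kappa e^{-\eta}\tilde p(m)$ for all $m<p$, provided that $K\ge2k$, $\eta\ge4\log(\kappa p)$ and $K\eta\ge8n\log n$.*

## 3. Examples

### 3.1. Fixed dimension

Let $k\ge2$. For Student errors, both versions are consistent exactly when there is more than one degree of freedom. Both fail for Cauchy errors. For tails $T(x)\sim x^{-1}(\log x)^{-\vartheta}$, Theorem 1 gives the following picture.

| Range of $\vartheta$ | Finite mean | Version Z | Version R |
|---|---|---|---|
| $\vartheta\le0$ | no | inconsistent | inconsistent |
| $0<\vartheta\le1/2$ | no | inconsistent | consistent |
| $1/2<\vartheta\le1$ | no | consistent | consistent |
| $\vartheta>1$ | yes | consistent | consistent |

Every law with a finite mean satisfies (4), so version R is consistent for all of them. Version Z is not. If $|e_1|$ equals $\exp(i^4)$ with probability $i^{-2}\exp(-i^4)$ for $i\ge1$ and is zero otherwise, then the mean is finite and (5) fails.

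### 3.2. Growing dimension

Take the Gaussian design of Proposition 1(iv), bounded $k\ge2$ and $\|\boldsymbol\beta\|$, and equal weights $p_j$. Let $\log p\asymp n^\omega$ with $0<\omega<1$. Choose $K\ge k$ with $K\log p=o(n)$ and $\tilde p(m)=p^{-Cm}$ for $m\le K$, where $C$ is a large constant. Then (C1)–(C4) hold for every error law, and $L\asymp\log p$.

If $\beta_{\min}\asymp n^{-\psi}$ with $\psi\ge0$ and $2\psi+\omega<1$, and if $T(x)\asymp x^{-\alpha}$, then either version is consistent if and only if

$$\alpha\,(1-\psi-\omega/2)>1 .$$

With fixed coefficients and $\alpha=3/2$, for example, the variance is infinite and consistency holds exactly for $\omega<2/3$. If the variance is finite, a sufficiently large multiple of $\sqrt{v\log p/n}$ suffices for $\beta_{\min}$. This is the order that Yang et al. (2016) require under Gaussian errors.

## 4. Conclusion

We have identified all laws of independent errors for which the posterior of Posch et al. selects the true model, in fixed dimension and under the conditions of Corollary 1(i). In the latter setting, consistency holds exactly when the largest error is negligible compared with $n\beta_{\min}/\sqrt L$. In fixed dimension, keeping the ridge term strictly enlarges the class of admissible laws. The constants in Theorem 2 are not optimized, so in the finite-variance regime of Corollary 1(ii) we determine the order of the critical signal strength but not its constant.

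## Appendix A. Bounds for the Bayes factors

Throughout this appendix we assume (C3), $k\log n=o(n)$ and $\mathbf G_{\mathcal A}\succeq\phi n\mathbf I$, and $n$ exceeds a nonrandom threshold. The letters $c,C$ denote positive constants that depend only on $a,b,\kappa,\phi$ and may change from line to line. For random designs, expectations are conditional on $\mathbf X$.

Let $\hat{\boldsymbol\beta}$ be the least squares estimator in model $\mathcal A$, and write

$$s=\sigma^2,\quad N=a+\frac n2,\quad\tau=\frac g{1+g},\quad Y=2b+\|\mathbf y\|^2,\quad S_{\mathcal B}=2b+\|(\mathbf I-\mathbf H_{\mathcal B})\mathbf y\|^2 .$$

Put $\gamma=1+n^2/V$ in version R and $\gamma=n$ in version Z. Since $V\ge2b$, we have $1\le\gamma\le Cn^2$.

### A.1. Preliminaries

Let $\boldsymbol\varepsilon$ be exchangeable and let $\mathbf v$ be a centered vector. The average of $(\mathbf v^T\boldsymbol\varepsilon)^2$ over all permutations of the entries of $\boldsymbol\varepsilon$ is $\|\mathbf v\|^2\sum_i(\varepsilon_i-\bar\varepsilon)^2/(n-1)$, and $V$ is invariant under these permutations. Hence

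$$E\,\frac{(\mathbf v^T\boldsymbol\varepsilon)^2}{V}\le\frac{\|\mathbf v\|^2}{n-1},\qquad E\,\frac{\|\mathbf H_{\mathcal B}\boldsymbol\varepsilon\|^2}{V}\le\frac{|\mathcal B|}{n-1}. \tag{A.1}$$

In particular, $S_{\mathcal A}/V=1-\|\mathbf H_{\mathcal A}\boldsymbol\varepsilon\|^2/V\to1$ in probability.

Let $\pi(g)\propto g^{-3/2}e^{-n/(2g)}$ be the prior density of $g$. Integrating out $\boldsymbol\theta$ gives $p(\mathcal B\mid\mathbf y,\mathbf X)\propto p(\mathcal B)J_{\mathcal B}$, where

$$J_{\mathcal B}=\int_0^\infty\!\!\int_0^\infty\pi(g)\,s^{-N-1}D_{\mathcal B}^{-1/2}e^{-Q_{\mathcal B}/(2s)}\,ds\,dg. \tag{A.2}$$

Here, with $d_i$ running through the eigenvalues of $\mathbf G_{\mathcal B}$,

$$D_{\mathcal B}=\prod_if_{\lambda_{\mathcal B}}(d_i),\qquad f_\lambda(d)=1+\frac{d}{d/g+\lambda s}\in[1,1+g],$$

and

$$\begin{aligned}Q_{\mathcal B}&=2b+\min_{\boldsymbol\theta}\big\{\|\mathbf y-\mathbf X_{\mathcal B}\boldsymbol\theta\|^2+g^{-1}\|\mathbf X_{\mathcal B}\boldsymbol\theta\|^2+\lambda_{\mathcal B}s\|\boldsymbol\theta\|^2\big\}\\&=(1-\tau)Y+\tau\min_{\mathbf u}\big\{2b+\|\mathbf y-\mathbf X_{\mathcal B}\mathbf u\|^2+\lambda_{\mathcal B}\tau s\|\mathbf u\|^2\big\}.\end{aligned}\tag{A.3}$$

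The second line follows by substituting $\boldsymbol\theta=\tau\mathbf u$. It implies

$$Q_{\mathcal B}\ge(1-\tau)Y+\tau S_{\mathcal B}\ge S_{\mathcal B}. \tag{A.4}$$

Let $P_{\mathcal A}$ and $E_{\mathcal A}$ refer to the posterior of $(g,s)$ in model $\mathcal A$, whose density is the integrand of $J_{\mathcal A}$ divided by $J_{\mathcal A}$. Let $J^*_{\mathcal B}$ be the part of (A.2) that comes from the region

$$\mathcal G=\{g\ge1,\;V/(4n)\le s\le4V/n\}.$$

Then

$$\frac{J_{\mathcal B}^*}{J_{\mathcal A}}=E_{\mathcal A}\Big[1_{\mathcal G}\,(D_{\mathcal A}/D_{\mathcal B})^{1/2}e^{-(Q_{\mathcal B}-Q_{\mathcal A})/(2s)}\Big]. \tag{A.5}$$

Lemmas 1–3 are deterministic and hold for every value of $\boldsymbol\varepsilon$.

**Lemma 1.** *We have $J_{\mathcal A}\ge\Gamma(N)(2/V)^Ne^{-o(n)}$ with a nonrandom $o(n)$ term. If $S_{\mathcal B}\ge0.99V$, then $J_{\mathcal B}-J^*_{\mathcal B}\le e^{-n/4}J_{\mathcal A}$.*

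*Proof.* Put $g_0=n^{2\kappa+4}$. From $Y\le2V+2kn\|\boldsymbol\beta\|^2$ and $V\ge2b$ we get $Y/g_0\le V/n$. Let $g\in[g_0,2g_0]$. Choosing $\mathbf u=\boldsymbol\beta$ in (A.3) gives $Q_{\mathcal A}\le V(1+1/n)+\kappa^2s$. Also $D_{\mathcal A}\le(3g_0)^k$, and the interval has prior mass at least $cg_0^{-1/2}$. Integrating over $s$ yields
$$J_{\mathcal A}\ge c\,(3g_0)^{-(k+1)/2}\,\Gamma(N)(2/V)^N,$$
which proves the first claim.

For the second claim use $D_{\mathcal B}\ge1$ and $Q_{\mathcal B}\ge0.99V$. Under the prior, $n/g\sim\chi^2_1$. Therefore

$$J_{\mathcal B}-J_{\mathcal B}^*\le\Gamma(N)\Big(\frac2{0.99V}\Big)^N\Big[P(\chi_1^2>n)+P(\chi^2_{2N}<n/4)+P(\chi^2_{2N}>3.96n)\Big].$$

The first probability is at most $e^{-n/2}$. The Chernoff bound $(xe^{1-x})^N$ for the tails of $\chi^2_{2N}/(2N)$, applied at $x=1/4$ and $x=3$, bounds each of the other two by $e^{-0.3n}$. Since $0.99^{-N}\le e^{0.01n}$, the claim follows. ∎

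**Lemma 2.** *(i) For $m\ge0$, $E_{\mathcal A}\,g^{-m/2}\le((k+m+1)/n)^{m/2}$.*

*(ii) In version Z, if $S_{\mathcal A}\ge0.99V$, then $E_{\mathcal A}(1+g)^{r/2}\le n^{Cr}$ for $1\le r\le k$.*

*Proof.* (i) The ratio $f_\lambda(d)/g=1/g+(1+g\lambda s/d)^{-1}$ is nonincreasing in $g$. By the first line of (A.3), so is $Q_{\mathcal A}$. Given $s$, the posterior density of $g$ is thus $g^{-(k+3)/2}e^{-n/(2g)}$ times a nondecreasing function. Hence $n/g$ is stochastically smaller than $\chi^2_{k+1}$. The moment of order $m/2$ of this law is at most $(k+1+m)^{m/2}$, because $\Gamma(x+t)\le(x+t)^t\Gamma(x)$.

(ii) The marginal posterior density of $g$ is proportional to

$$g^{-(k+3)/2}\;e^{-n/(2g)}\,(1+1/g)^{-k/2}\Big(1+\frac{Y/S_{\mathcal A}-1}{1+g}\Big)^{-N}.$$

For $g\ge g_0$ the last three factors lie in $[c,1]$, since $Y/(g_0S_{\mathcal A})\le2/n$. Comparison with a Pareto density gives
$$E_{\mathcal A}[g^{r/2}\mid g\ge g_0]\le Cg_0^{r/2}\,\frac{k+1}{k+1-r}.$$
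Consequently $E_{\mathcal A}(1+g)^{r/2}\le C(k+1)(2g_0)^{r/2}\le n^{Cr}$. ∎

We next compare determinants. Write $f=f_{\lambda_{\mathcal A}}$, and let $D^\circ_{\mathcal B}$ be $D_{\mathcal B}$ computed with $f$ in place of $f_{\lambda_{\mathcal B}}$, with $D^\circ_\emptyset=1$. The function $f_\lambda$ is nonincreasing in $\lambda$. The inequality $\lambda_{\mathcal B}>\lambda_{\mathcal A}$ requires $|\mathcal B|<300$, and $f_{\lambda_{\mathcal B}}\ge f/300$ always holds. Hence

$$D_{\mathcal B}\ge cD^\circ_{\mathcal B}\ \text{ for all }\mathcal B,\qquad D_{\mathcal B}\le D^\circ_{\mathcal B}\ \text{ for }\mathcal B\subseteq\mathcal A. \tag{A.6}$$

Let $\mathcal C\subseteq\mathcal D$, and let the eigenvalues of $\mathbf G_{\mathcal D}$ lie in $[d_-,d_+]$. As $f$ is nondecreasing, Cauchy interlacing gives

$$1\le f(d_-)^{|\mathcal D\setminus\mathcal C|}\le D^\circ_{\mathcal D}/D^\circ_{\mathcal C}\le f(d_+)^{|\mathcal D\setminus\mathcal C|}. \tag{A.7}$$

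Finally, $1/f(d)\le1/g+\min(1,\lambda_{\mathcal A}s/d)$. In version R we also have $f(d)\le1+300d/s$. On $\mathcal G$ it follows that

$$\frac1{f(\phi n)}\le\frac1g+\frac8{\phi\gamma}\ \text{ in both versions},\qquad f(kn)\le1200\,k\gamma\ \text{ in version R}. \tag{A.8}$$

### A.2. An upper bound

**Lemma 3.** *Let $\mathcal A\cap\mathcal B\subseteq\mathcal B'\subseteq\mathcal B$, where $\mathcal B'\ne\mathcal A$ and $\mathbf G_{\mathcal A\cup\mathcal B'}\succeq\phi n\mathbf I$. Put $r=|\mathcal A\setminus\mathcal B|$ and $m=|\mathcal B'\setminus\mathcal A|$. Suppose that $S_{\mathcal A}\ge0.99V$ and that*
$$S_{\mathcal B}-S_{\mathcal A}\ge\frac Vn(\Delta_+-\Delta_-)\qquad\text{with }\Delta_\pm\ge0.$$
*Then*

$$\frac{J^*_{\mathcal B}}{J_{\mathcal A}}\le(Cp\gamma)^{Cr}\,\big(Cp\gamma^{-1/2}\big)^{m/2}\exp\Big(\frac{\lambda_{\mathcal A}\|\hat{\boldsymbol\beta}\|^2}2-\frac{\Delta_+}{16}+2\Delta_-\Big).$$

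*In version Z with $|\mathcal B|\ge k$, the bound also holds without the first two factors.*

*Proof.* Take $\mathbf u=\hat{\boldsymbol\beta}$ in (A.3) for $\mathcal A$ and use (A.4) for $\mathcal B$. This gives
$$Q_{\mathcal B}-Q_{\mathcal A}\ge\tau(S_{\mathcal B}-S_{\mathcal A})-\lambda_{\mathcal A}s\|\hat{\boldsymbol\beta}\|^2.$$
On $\mathcal G$ we have $n/(16V)\le\tau/(2s)\le2n/V$, which produces the exponential factor. By (A.5) it remains to bound $E_{\mathcal A}[1_{\mathcal G}(D_{\mathcal A}/D_{\mathcal B})^{1/2}]$. Note that $k+m+1\le2p$.

In version R, apply (A.6) and (A.7) to the inclusions $\mathcal A\cap\mathcal B\subseteq\mathcal A$ and $\mathcal A\cap\mathcal B\subseteq\mathcal B'\subseteq\mathcal B$. The eigenvalues of $\mathbf G_{\mathcal A}$ are at most $kn$, so $D_{\mathcal A}/D_{\mathcal B}\le Cf(kn)^rf(\phi n)^{-m}$. By (A.8) and Lemma 2(i), the expectation is at most

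$$C(1200k\gamma)^{r/2}\,2^{m/2}\Big[(2p/n)^{m/2}+\big(8/(\phi\gamma)\big)^{m/2}\Big].$$

This has the stated form, because $1/n\le C\gamma^{-1/2}$ and $r+m\ge1$.

In version Z, $D_{\mathcal A}/D_{\mathcal B}=(1+g)^{k-|\mathcal B|}$. This is at most $1$ if $|\mathcal B|\ge k$, and at most $(1+g)^{r-m}$ in general. For $m\ge r$, Lemma 2(i) bounds the expectation by $(2p/n)^{(m-r)/2}$. For $r>m$, Lemma 2(ii) bounds it by $n^{C(r-m)}$, where we may take $C\ge1$. Both bounds are at most $n^{Cr}(2p/n)^{m/2}$. ∎

### A.3. A lower bound

**Lemma 4.** *Let $\boldsymbol\varepsilon$ be exchangeable and let $j\in\mathcal A$ be nonrandom. If $k\ge2$ and $\mathcal B=\mathcal A\setminus\{j\}$, then*

$$\frac{J_{\mathcal B}}{J_{\mathcal A}}\ge\max\{1,\gamma^{1/4}k^{-1/2}\}\exp\Big(-\frac{8n^2\beta_j^2}V-O_P(1)\Big).$$

*If $k=1$ and $\mathcal B$ is another singleton, the same bound holds without the maximum.*

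*Proof.* With probability tending to one, $S_{\mathcal A}\ge0.99V$. On this event, Lemma 1, Lemma 2(i) with $m=2$ and Markov's inequality show that
$$\mathcal G'=\mathcal G\cap\{1/g\le4(k+3)/n\}$$
satisfies $P_{\mathcal A}(\mathcal G')\ge1/2$. For $k\ge2$, (A.6)–(A.8) give
$$D_{\mathcal A}/D_{\mathcal B}\ge f(\phi n)\ge\max\{1,c\gamma^{1/2}/k\}\qquad\text{on }\mathcal G'.$$
For $k=1$ we have $D_{\mathcal A}=D_{\mathcal B}$. By (A.5) it is therefore enough to prove

$$\sup_{\mathcal G}\frac{Q_{\mathcal B}-Q_{\mathcal A}}{2s}\le\frac{8n^2\beta_j^2}V+O_P(1). \tag{A.9}$$

*Case $k\le300$.* In (A.3) for $\mathcal B$, let $\mathbf u$ consist of the true coefficients of the predictors in $\mathcal B$, so that $\mathbf y-\mathbf X_{\mathcal B}\mathbf u=\boldsymbol\varepsilon+\beta_j\mathbf x_j$. Together with (A.4) for $\mathcal A$, this gives
$$Q_{\mathcal B}-Q_{\mathcal A}\le\|\mathbf H_{\mathcal A}\boldsymbol\varepsilon+\beta_j\mathbf x_j\|^2+\kappa^2s.$$
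Now (A.9) follows from $s\ge V/(4n)$ and (A.1).

*Case $k>300$.* Here $\lambda_{\mathcal B}=\lambda_{\mathcal A}$. Put $\mu=\lambda_{\mathcal A}\tau s$ and $\mathbf R_\mu=(\mathbf G_{\mathcal A}+\mu\mathbf I)^{-1}$. Then $\|\mathbf R_\mu\|\le(\phi n+\mu)^{-1}\le\phi^{-1}(n+\mu)^{-1}$. The minimizer in the second line of (A.3) for $\mathcal A$ is
$$\hat{\mathbf u}=\boldsymbol\beta-\mu\mathbf R_\mu\boldsymbol\beta+\mathbf R_\mu\mathbf X_{\mathcal A}^T\boldsymbol\varepsilon.$$
Setting its $j$th entry to zero raises the quadratic objective by $(n-1+\mu)\hat u_j^2$. Let $\boldsymbol\iota$ be the $j$th unit vector and define
$$h(\mu)=(n+\mu)^{1/2}\,\boldsymbol\iota^T\mathbf R_\mu\mathbf X_{\mathcal A}^T\boldsymbol\varepsilon.$$
Since $(n+\mu)\big(\beta_j-\mu(\mathbf R_\mu\boldsymbol\beta)_j\big)^2\le2n\beta_j^2+4\mu\|\boldsymbol\beta\|^2/\phi$, we obtain

$$Q_{\mathcal B}-Q_{\mathcal A}\le(n+\mu)\hat u_j^2\le4n\beta_j^2+8\mu\|\boldsymbol\beta\|^2/\phi+2h(\mu)^2 .$$

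In both versions $\mu\|\boldsymbol\beta\|^2\le\kappa^2s$. It remains to show that $\sup_{\mu\ge0}h(\mu)^2=O_P(V/n)$.

The matrices $\mathbf R_\mu$ and $\mathbf G_{\mathcal A}^{1/2}$ commute, and $\|\mathbf G_{\mathcal A}^{1/2}\boldsymbol\iota\|^2=n-1$. Hence, for $l=1,2$,
$$\|\mathbf X_{\mathcal A}\mathbf R_\mu^l\boldsymbol\iota\|\le\sqrt n\,\phi^{-l}(n+\mu)^{-l}.$$
It follows that $h(\mu)\to0$ as $\mu\to\infty$, and that $h'(\mu)=\mathbf w_\mu^T\boldsymbol\varepsilon$ for a centered vector $\mathbf w_\mu$ with $\|\mathbf w_\mu\|\le2\phi^{-2}\sqrt n\,(n+\mu)^{-3/2}$. By (A.1),

$$E\sup_{\mu\ge0}\frac{|h(\mu)|}{\sqrt V}\le\int_0^\infty\frac{\|\mathbf w_\mu\|}{\sqrt{n-1}}\,d\mu\le\frac{4}{\phi^2\sqrt{n-1}} .$$

This proves (A.9). ∎

### A.4. The size of the errors

The next lemma is a form of the Kolmogorov–Feller weak law with regularly varying normalization (see Gut, 2004). We include a proof that covers centered errors.

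**Lemma 5.** *Let the errors be independent, and let $u_n$ be within constant factors of a regularly varying sequence with index $\rho>1/2$. The following are equivalent:*

*(a) $nT(u_n)\to0$;*

*(b) $V/u_n^2\to0$ in probability;*

*(c) $P(V\le Mu_n^2)\to1$ for some finite $M$.*

*Proof.* Suppose first that $u_n$ is regularly varying and that $nT(Mu_n)\to0$ for some $M>0$. Given $\delta>0$, choose $t>0$ with $Mt^\rho<\delta$. Then $nT(\delta u_n)\le nT(Mu_{\lfloor tn\rfloor})$ for large $n$, and the right side tends to zero. Thus (a), like (b) and (c), is unaffected by bounded factors. We may therefore take $u_n$ regularly varying and nondecreasing.

Assume (a). With probability tending to one, $\max_{i\le n}|e_i|\le u_n$. Moreover,

$$E[e_1^2;|e_1|\le u_n]\le u_1^2+\sum_{i\ge0:\,2^i\le n}u_{2^{i+1}}^2\,T(u_{2^i})=o(u_n^2/n),$$

because $2^iT(u_{2^i})\to0$ and consecutive ratios of $u_{2^{i+1}}^2/2^i$ tend to $2^{2\rho-1}>1$. Markov's inequality gives (b), since centering does not increase the sum of squares. Clearly (b) implies (c).

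Assume (c). We have $V\ge(\max_ie_i-\min_ie_i)^2/2$ and $\min_i|e_i|=O_P(1)$. Hence, for some $M'$,
$$(1-T(M'u_n))^n=P\big(\max_i|e_i|\le M'u_n\big)\to1.$$
This gives $nT(M'u_n)\to0$, and so (a). ∎

## Appendix B. Proof of Theorem 1

We first check the assumptions of Appendix A. Condition (C3) holds for large $\kappa$. By (3), there is $\delta>0$ such that $\|(\mathbf I-\mathbf H_{\mathcal B})\mathbf X_{\mathcal A}\boldsymbol\beta\|\ge\delta\sqrt n$ for all $\mathcal B\not\supseteq\mathcal A$ and all large $n$.

Let $\mathbf v$ be supported on $\mathcal A\cup\{j\}$, and extend $\boldsymbol\beta$ by zeros. If $i\in\mathcal A$ and $v_i\ne0$, then $\boldsymbol\beta-(\beta_i/v_i)\mathbf v$ vanishes at $i$. Therefore $|v_i|\le|\beta_i|\,\|\mathbf X\mathbf v\|/(\delta\sqrt n)$. If $j\notin\mathcal A$, the triangle inequality gives
$$|v_j|\le\|\mathbf X\mathbf v\|/\sqrt{n-1}+\sum_{i\in\mathcal A}|v_i|.$$
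Hence there is $\phi\in(0,1)$ with $\mathbf G_{\mathcal A\cup\{j\}}\succeq\phi n\mathbf I$ for all $j$ and all large $n$.

Put $t_n=n^2/V$. We apply Lemma 5 with $u_n=n$ and with $u_n=n/\sqrt{\log n}$. In the second case $x\sqrt{\log x}\sim n$ for $x\in[u_n,u_{n+1}]$. By monotonicity of $T$ we obtain two equivalences.

* Condition (4) holds if and only if $t_n\to\infty$ in probability.
* Condition (5) holds if and only if $t_n/\log n\to\infty$ in probability. This holds if and only if $P(t_n\ge c\log n)\to1$ for some $c>0$.

*Sufficiency.* Suppose that $t_n\to\infty$ in probability. Let $\mathbf H$ project onto the column space of $\mathbf X$, and put $\chi=n\|\mathbf H\boldsymbol\varepsilon\|^2/V$. By (A.1), $\chi=O_P(1)$. We have $S_{\mathcal A}\le V$ and

$$S_{\mathcal B}=V-\frac{\chi V}n+\big\|(\mathbf I-\mathbf H_{\mathcal B})\mathbf X_{\mathcal A}\boldsymbol\beta+(\mathbf H-\mathbf H_{\mathcal B})\boldsymbol\varepsilon\big\|^2. \tag{B.1}$$

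Thus, with probability tending to one, $S_{\mathcal B}\ge0.99V$ for all $\mathcal B$. Also $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le\chi/(\phi t_n)=o_P(1)$. There are finitely many models, so by Lemma 1 it suffices to show that $J^*_{\mathcal B}/J_{\mathcal A}\to0$ in probability for each $\mathcal B\ne\mathcal A$. There are two cases.

(i) Let $\mathcal B\supsetneq\mathcal A$. Apply Lemma 3 with $\mathcal B'=\mathcal A\cup\{j\}$ for some $j\in\mathcal B\setminus\mathcal A$, and with $\Delta_+=0$ and $\Delta_-=\chi$. The ratio is $O_P(1)\gamma^{-1/4}$, which tends to zero in both versions.

(ii) Let $\mathcal B\not\supseteq\mathcal A$. By (B.1) and the inequality $\|\mathbf v+\mathbf w\|^2\ge\|\mathbf v\|^2/2-\|\mathbf w\|^2$, Lemma 3 applies with $\mathcal B'=\mathcal A\cap\mathcal B$, $\Delta_+=\delta^2t_n/2$ and $\Delta_-=2\chi$. The ratio is at most
$$O_P(1)\,\gamma^{Ck}e^{-\delta^2t_n/32}.$$
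In version R this tends to zero, since $\gamma=1+t_n$. In version Z it tends to zero under (5), since $\gamma=n$. In version Z with $k=1$ we have $|\mathcal B|\ge k$, so the factor $\gamma^{Ck}$ can be omitted and (4) suffices.

*Necessity.* Consistency forces $J_{\mathcal B}/J_{\mathcal A}\to0$ in probability for the model $\mathcal B$ of Lemma 4. Hence $e^{-8\beta_j^2t_n}\to0$ in probability, which gives (4). In version Z with $k\ge2$, the lemma even gives $n^{1/4}e^{-8\beta_j^2t_n}\to0$ in probability. Then $P\big(t_n\ge\log n/(32\beta_j^2)\big)\to1$, which gives (5). ∎

## Appendix C. Proofs for a growing number of predictors

### C.1. Proof of Theorem 2

*Part (i).* Take $C_0\ge1/\phi$; it will be enlarged once below. By the hypothesis, (C4) and (A.1), the event

$$U\ge C_0L,\qquad\xi+\log p\le c_0L,\qquad K\xi\le\phi n/200,\qquad S_{\mathcal A}\ge0.995V$$

has probability tending to one. We work on this event and assume $L\ge1$.

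For $j\in\mathcal A$ we have $\hat\beta_j-\beta_j=\mathbf z_j^T\boldsymbol\varepsilon/\|\mathbf z_j\|^2$, and $\|\mathbf z_j\|^2\ge\phi n$ by (C1). Therefore

$$|\hat\beta_j-\beta_j|\le\frac{\beta_{\min}}\phi\sqrt{\xi/U}\le\frac{\beta_{\min}}2 .$$

In particular, $|\hat\beta_j|\ge\beta_{\min}/2$ and $\lambda_{\mathcal A}\|\hat{\boldsymbol\beta}\|^2/2\le2\kappa^2$.

Let $\mathcal B\ne\mathcal A$ with $|\mathcal B|\le K$, and put $r=|\mathcal A\setminus\mathcal B|$ and $m=|\mathcal B\setminus\mathcal A|$. Extend $\hat{\boldsymbol\beta}$ by zeros. For $\boldsymbol\theta$ supported on $\mathcal B$,

$$\begin{aligned}2b+\|\mathbf y-\mathbf X\boldsymbol\theta\|^2&=S_{\mathcal A}+\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\theta)\|^2-2\sum_{j\in\mathcal B\setminus\mathcal A}\theta_j\mathbf z_j^T\boldsymbol\varepsilon\\&\ge S_{\mathcal A}+\phi n\sum_{j\in\mathcal A\setminus\mathcal B}\hat\beta_j^2+\sum_{j\in\mathcal B\setminus\mathcal A}\big(\phi n\theta_j^2-2\theta_j\mathbf z_j^T\boldsymbol\varepsilon\big).\end{aligned}$$

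Minimizing over $\boldsymbol\theta$ gives

$$S_{\mathcal B}-S_{\mathcal A}\ge\frac Vn\Big(\frac{\phi rU}4-\frac{m\xi}\phi\Big). \tag{C.1}$$

In particular, $S_{\mathcal B}\ge0.99V$.

By (C2), the ratio $\tilde p(|\mathcal B|)/\tilde p(k)$ is at most $(\kappa e^{-\eta})^{m-r}$ if $m\ge r$, and at most $e^{\kappa L(r-m)}$ otherwise. Since $\eta\le\kappa L$, in both cases

$$p(\mathcal B)/p(\mathcal A)\le W(\kappa e^{-\eta})^me^{\kappa Lr}. \tag{C.2}$$

There are at most $(p+1)^K$ candidate models. By Lemma 1 and (C4),

$$\sum_{\mathcal B\ne\mathcal A}\frac{p(\mathcal B)(J_{\mathcal B}-J_{\mathcal B}^*)}{p(\mathcal A)J_{\mathcal A}}\le We^{-n/4}\big(\kappa(p+1)\big)^Ke^{\kappa Lk}=We^{-n/4+o(n)}. \tag{C.3}$$

Lemma 3 with $\mathcal B'=\mathcal B$, together with (C.1) and (C.2), gives

$$\frac{p(\mathcal B)J^*_{\mathcal B}}{p(\mathcal A)J_{\mathcal A}}\le We^{2\kappa^2}q_1^mq_2^r,$$

where

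$$q_1=\kappa e^{-\eta}(Cp)^{1/2}\gamma^{-1/4}e^{2\xi/\phi},\qquad q_2=e^{\kappa L}(Cp\gamma)^Ce^{-\phi U/64}.$$

In version R we have $\gamma=1+U\beta_{\min}^{-2}$. So in both versions, whenever $U\ge1$,

$$L\le\eta+\log\gamma\le L+\log(1+U). \tag{C.4}$$

The left inequality yields
$$pq_1\le C\exp\big(\tfrac32\log p+2\xi/\phi-L/4\big)\le Ce^{-L/5}.$$
The right inequality and $\log k\le\log p\le L$ yield
$$\log(kq_2)\le C\big(L+\log(1+U)\big)-\phi U/64.$$
This is at most $-L$ for all $U\ge C_0L$, once $C_0$ is large enough in terms of $a,b,\kappa,\phi$. Summing over models gives

$$\sum_{\mathcal B\ne\mathcal A}\frac{p(\mathcal B)J^*_{\mathcal B}}{p(\mathcal A)J_{\mathcal A}}\le We^{2\kappa^2}\big[(1+q_1)^p(1+q_2)^k-1\big]\le CWe^{-L/5}.$$

Since $W=O_P(1)$ and $L\to\infty$, this bound and (C.3) prove consistency.

*Part (ii).* Choose $j\in\mathcal A$ with $|\beta_j|=\beta_{\min}$ and put $\mathcal B=\mathcal A\setminus\{j\}$. By (C2), $p(\mathcal B)/p(\mathcal A)\ge e^\eta/(\kappa W)$. Lemma 4 then gives

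$$\log\frac{p(\mathcal B\mid\mathbf y,\mathbf X)}{p(\mathcal A\mid\mathbf y,\mathbf X)}\ge\Lambda-O_P(1),\qquad\Lambda:=\eta+\max\{0,\tfrac14\log\gamma-\tfrac12\log k\}-8U .$$

Consistency thus forces $\Lambda\to-\infty$ in probability. If $U<1$, then $\Lambda\ge-8$. If $1\le U<c_0L$, then (C.4) and $\log k\le c_0L$ give $\Lambda\ge(1/4-8.5c_0)L\ge0$. Hence $P(U<c_0L)\to0$. ∎

### C.2. Proof of Corollary 1

We have $U/L=u_n^2/V$. If (8) holds, then Lemma 5 gives $U/L\to\infty$ in probability, and Theorem 2(i) applies. Conversely, consistency and Theorem 2(ii) give statement (c) of Lemma 5, and hence (8). Part (ii) follows from Theorem 2 because $V/n\to v$ in probability. ∎

### C.3. Proof of Proposition 1

(i) Each $\mathbf z_j$ is centered and $\|\mathbf z_j\|^2\le n-1$. So $E\xi\le p$ by (A.1).

(ii) Carlen et al. (2006) proved that the permanent of an $n\times n$ matrix is, in absolute value, at most $n!\,n^{-n/2}$ times the product of the Euclidean norms of its columns. Let $\mathbf v$ be $\nu$-sub-Gaussian and put $\mathbf w=\boldsymbol\varepsilon/\sqrt V$, so that $\|\mathbf w\|\le1$. Apply the inequality to the matrix with entries $e^{tv_lw_i}$. Summing over permutations $\varpi$, we obtain

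$$\frac1{n!}\sum_{\varpi}\exp\Big(t\sum_iw_iv_{\varpi(i)}\Big)\le\prod_i\Big(\frac1n\sum_le^{2tw_iv_l}\Big)^{1/2}\le e^{\nu^2t^2}.$$

By exchangeability and the Chernoff bound,
$$P\big((\mathbf v^T\boldsymbol\varepsilon)^2/V>x\big)\le2e^{-x/(4\nu^2)}.$$
A union bound over $\mathbf z_1,\dots,\mathbf z_p$ proves the claim.

(iii) We have $(\mathbf z_j^T\boldsymbol\varepsilon)^2\le2(\mathbf x_j^T\boldsymbol\varepsilon)^2+2n\|\mathbf H_{\mathcal A}\boldsymbol\varepsilon\|^2$. Apply the preceding tail bound to the $\mathbf x_j$, and (A.1) to the last term.

(iv) The singular values of an $(n-1)\times l$ standard Gaussian matrix, $l\le n-1$, all lie within $\sqrt l+t$ of $\sqrt{n-1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Choose $t$ with $K\log p=o(t^2)$ and $t^2=o(n)$. Take a union bound over all sets $\mathcal B$ of at most $2K$ centered raw columns, whitened by $\boldsymbol\Sigma_{\mathcal B}^{-1/2}$. This shows that the sample standard deviations $\hat s_j$ tend to one uniformly in probability, and that the eigenvalue bound in (C1) holds with probability tending to one.

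Next write the $j$th raw column as a linear combination of the raw columns in $\mathcal A\setminus\{j\}$ plus a vector $\mathbf r_j$ independent of them. The entries of $\mathbf r_j$ are i.i.d. centered normal with variance at most one. Then $\hat s_j\mathbf z_j$ is an orthogonal projection of $\mathbf r_j$, and the projection is determined by those columns. Given these columns and $\boldsymbol\varepsilon$, the variable $\hat s_j\mathbf z_j^T\boldsymbol\varepsilon/\sqrt V$ is therefore centered normal with variance at most one. A union bound over $j$ completes the proof. ∎

### C.4. Proof of Proposition 2

(i) Let $\xi'$ be the maximum in question, attained at $j\notin\mathcal A$, and put $\mathcal B=\mathcal A\cup\{j\}$. Then
$$S_{\mathcal A}-S_{\mathcal B}=\frac{(\mathbf z_j^T\boldsymbol\varepsilon)^2}{\|\mathbf z_j\|^2}\ge\frac{\xi'V}n.$$
By (A.3), $(Q_{\mathcal A}-Q_{\mathcal B})/(2s)\ge\xi'/16$ on $\mathcal G$. Moreover $D_{\mathcal A}/D_{\mathcal B}=(1+g)^{-1}$.

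With probability tending to one, $S_{\mathcal A}\ge0.99V$. Lemmas 1 and 2(ii) then show that $\mathcal G\cap\{(1+g)^{1/2}\le4n^C\}$ has $P_{\mathcal A}$-probability at least $1/2$. The prior odds of $\mathcal B$ against $\mathcal A$ are at least $e^{-\kappa L}/2$. By (A.5), the posterior odds are at least
$$\tfrac1{16}\,n^{-C}e^{\xi'/16-\kappa L}.$$
Under consistency they tend to zero. Since $\log n\le L$, the claim follows.

(ii) The proof of necessity is unchanged. For sufficiency, only the models with $|\mathcal B|>K$ are new. Since $K\ge2k$ and $\eta\ge4\log(\kappa p)$, their total prior odds against $\mathcal A$ are at most

$$W\sum_{m>K}(\kappa p)^me^{-\eta(m-k)}\le W\sum_{m>K}e^{-\eta m/4}\le We^{-K\eta/4}\le Wn^{-2n}.$$

For every $\mathcal B$ we have $Q_{\mathcal B}\ge2b$ and $D_{\mathcal B}\ge1$, so $J_{\mathcal B}\le\Gamma(N)b^{-N}$. On the event $U\ge C_0L$, condition (C3) and $L\to\infty$ give $V\le2bn^2$ for large $n$. Lemma 1 then yields $J_{\mathcal B}/J_{\mathcal A}\le n^{n+2a}e^{o(n)}$. The total posterior odds of these models therefore tend to zero in probability. ∎
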